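# Nonlinear Dimension from the System-Dynamics Matrix: A Spectral Law for Regular Analytic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear dimension of a dynamical system is the rank of its system-dynamics matrix. We give a corresponding formula for the nonlinear dimension, defined as the least number of real state variables in an exact model with smooth or o-minimal prediction functions and a finite auxiliary memory. The formula holds for *regular* systems. These are generated by an analytic model with a compact semialgebraic state space, positive observation probabilities, locally invertible updates, a recurrent reachable set, and an attracting fixed point for one history. Their linear dimension may be infinite. We show that if such a system has nonlinear dimension $d$, then an explicit matrix formed from products of its predictions has on the order of $(\log 1/\varepsilon)^d$ eigenvalues above $\varepsilon$. A predictive state representation with finite memory attains the minimum $d$, and $d$ can be estimated consistently from independent runs of the system.

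## 1 Introduction

Anyone who builds a model of a dynamical system must decide how many state variables to use. For linear models, the theory of predictive state representations (PSRs; Littman, Sutton, & Singh, 2001) settles the question. Singh, James, and Rudary (2004) arranged the predictions of all tests after all histories into the system-dynamics matrix $\mathcal D$. They showed that its rank is the size of the smallest linear PSR. Nonlinear PSRs can be exponentially smaller (Rudary & Singh, 2004), and Singh et al. ended with the problem of estimating the nonlinear dimension from $\mathcal D$.

Nonlinear realization theory gives rank conditions for minimality when inputs can be varied continuously (Hermann & Krener, 1977; Sontag, 1979; Defourneau & Petreczky, 2019). With finitely many actions and observations, the reachable states are countable and often accumulate on a Cantor set, so those conditions do not directly apply. The fractal dimension of this set has been studied by Marzen and Crutchfield (2017) and Jurgens and Crutchfield (2021), but it can be far below the number of variables a model needs. Wieck-Sosa and Shalizi (2026) and Zhang and Xu (2026) assume a finite-dimensional space of predictive states and show that finitely many predictions identify its points. They do not determine the smallest possible dimension.

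In this paper we solve the problem for regular systems, which are defined in Section 3.2. We form the Gram matrix of the rows of $\mathcal D$, apply $x\mapsto 1/(1-x)$ to each entry, and discount long histories. Once enough tests are included, the number $N(\varepsilon)$ of eigenvalues above $\varepsilon$ satisfies

$$\text{nonlinear dimension}=\lim_{\varepsilon\to0}\frac{\log N(\varepsilon)}{\log\log(1/\varepsilon)}.$$

The left side is a minimum over all models with smooth or o-minimal prediction functions, whatever their hidden variables and update rules. We prove that a PSR with finite memory attains this minimum. We then derive a consistent estimator, apply the theory to recurrent networks, and show that none of our three dynamical assumptions can simply be dropped.

Upper bounds of order $(\log 1/\varepsilon)^d$ are familiar for analytic kernels, including kernels on algebraic varieties (Altschuler & Parrilo, 2021). The main work here is in the lower bounds. They require showing that a possibly very thin set of reachable predictions stays away from the zeros of polynomials, with uniform control over all degrees.

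## 2 The Product Matrix

Let $\mathcal A$ and $\mathcal O$ be finite sets of actions and observations, with $|\mathcal O|\ge2$, and let $\Sigma=\mathcal A\times\mathcal O$. Histories are words over $\Sigma$ and tests are nonempty words. The entry $p(t|h)$ of $\mathcal D$ is the probability of seeing the observations of $t$ when its actions are taken after $h$. An uncontrolled system has one action.

Put $\kappa=1/(4|\Sigma|)$, so that $\sum_t\kappa^{|t|}=1/3$ and $\sum_h\kappa^{|h|}=4/3$. Fix $L\ge1$ and consider finite lists $\tau=(t_1,\dots,t_j)$ of tests of length at most $L$. Lists may be empty or contain repeats. Writing $|\tau|$ for the total length, we have $\sum_\tau\kappa^{|\tau|}\le3/2$. The *product matrix* is

$$\mathcal P_L(h,\tau)=\kappa^{(|h|+|\tau|)/2}\,p(t_1|h)\cdots p(t_j|h).$$

Summing a geometric series shows that $K_L=\mathcal P_L\mathcal P_L^T$ has entries

$$K_L(h,h')=\frac{\kappa^{(|h|+|h'|)/2}}{1-\sum_{|t|\le L}\kappa^{|t|}\,p(t|h)\,p(t|h')}.\tag{1}$$

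This matrix is positive semidefinite with trace at most 2. Let $N_L(\varepsilon)$ be the number of its eigenvalues greater than $\varepsilon$. It depends only on $\mathcal D$.

Throughout, $0<\varepsilon<1/3$. The diagonal entry for the empty history is at least 1, so $N_L(\varepsilon)\ge1$. The letter $C$ denotes constants that depend only on the system and may change between occurrences.

## 3 Models

### 3.1 Nonlinear Dimension

A *model of dimension $m$* has a state set contained in $\{1,\dots,J\}\times\mathbb R^m$, an initial state, an update rule, and a prediction function $F_t$ for each test. The value of $F_t$ at the state reached after $h$ must be $p(t|h)$. We call the finite component of the state its *mode*.

Some restriction is needed, because the digits of one real number can store a whole history. We allow either of two.

- A model is *smooth* if its state set is $\{1,\dots,J\}\times[0,1]^m$ and every $F_t$ is $C^\infty$.
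- A model is *tame* if its state set and all $F_t$ are definable in one o-minimal expansion of the real field.

Recurrent networks built from arithmetic, comparisons, exponentials and logarithms are tame (van den Dries & Miller, 1994). Neither definition restricts the update rule.

The *nonlinear dimension* of a system is the least dimension of a smooth or tame model of it. Singh et al. (2004) count core tests and leave the prediction functions unrestricted. Our definition restricts those functions, but admits a mode and arbitrary hidden variables.

### 3.2 Regular Systems

An *analytic generator* consists of a compact semialgebraic set $S\subset\mathbb R^n$, a state $z_0\in S$, and, for each $\sigma\in\Sigma$, maps $f_\sigma:S\to S$ and $g_\sigma:S\to(0,1)$. These maps are real analytic on a neighborhood of $S$, and $\sum_o g_{ao}=1$ on $S$ for each action $a$. Define

$$f_{h\sigma}=f_\sigma\circ f_h,\qquad p_{\sigma t}=g_\sigma\cdot(p_t\circ f_\sigma),$$

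starting from the identity map and the constant 1 for the empty word. The generated system is $p(t|h)=p_t(f_h(z_0))$. Let $Z$ be the closure of the set of states $f_h(z_0)$.

A system is *regular* if it has an analytic generator with the following properties.

- **(R1) Local invertibility.** Each derivative $Df_\sigma$ is invertible at every point of $Z$.
- **(R2) Recurrence.** For every $z\in Z$, the states $f_h(z)$ are dense in $Z$.
- **(R3) One sink.** For some history $w$, the map $f_w$ fixes a point $z_*\in Z$, and $Df_w(z_*)$ has spectral radius less than 1.

The generator need not be minimal, and histories other than $w$ may expand distances.

Suppose that the derivatives $Df_\sigma$ are invertible on $S$, and that repeating $w$ drives every state to a sink $z_*$. Started at $z_*$, the generator is then regular, since $f_h(f_w^j(z))\to f_h(z_*)$. Its predictions are the limits $\lim_j p(t|w^jh)$ from any initial state. By the Perron–Frobenius theorem, this covers the belief update of any POMDP with invertible transition matrices, positive observation probabilities, and some entrywise positive product of transition matrices. It also covers the networks of Section 7.1.

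Systems with zero probabilities, such as float-reset, are not regular. In Sections 4–6 we fix a regular system and a generator satisfying (R1)–(R3).

## 4 Nonlinear Predictive State Representations

How can we differentiate predictions when $Z$ is a Cantor set? We first find the manifold on which derivatives should be taken.

Let $k$ be the least integer such that some nonempty relatively open subset of $Z$ lies in a $k$-dimensional real analytic submanifold. Write $B(x,s)$ for an open ball in $\mathbb C^k$, and put $B_s=B(0,s)$.

Consider a biholomorphism $\Psi$ from the ball of radius 5 in $\mathbb C^n$ onto a neighborhood $U$ of a point $z=\Psi(0)\in Z$. Suppose that it commutes with conjugation and that $\Psi^{-1}(Z\cap U)\subset\mathbb R^k\times\{0\}$. We call its restriction $\psi$ to $B_5\subset\mathbb C^k$ a *chart at $z$*. Charts can be shrunk by rescaling.

**Lemma 1** *Every point of $Z$ has a chart. Moreover, if $\psi$ is a chart and $\psi(x)\in Z$, then:*

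*(a) a holomorphic germ at $x$ that vanishes on $\psi^{-1}(Z)$ is zero;*

*(b) if $\psi'$ is a chart whose image contains $f_h(\psi(x))$, then near $x$ we have $f_h\circ\psi=\psi'\circ G$ for a local biholomorphism $G$.*

**Proof** By (R2), some $f_h$ sends a given $z\in Z$ into the open subset used to define $k$. By (R1), pulling back the submanifold gives a $k$-dimensional submanifold that contains a neighborhood of $z$ in $Z$. Straightening it and complexifying gives a chart.

Suppose that (a) fails. Taking a real or imaginary part gives a nonzero analytic function on a real ball $V$ about $x$ that vanishes on $E=V\cap\psi^{-1}(Z)$. Choose a point of $E$ where its order of vanishing $j\ge1$ is least. All derivatives of order $j-1$ vanish on $E$, and one of them has nonzero gradient at the chosen point. An open piece of $Z$ therefore lies in a submanifold of dimension $k-1$, a contradiction.

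For (b), the last $n-k$ components of $\Psi'^{-1}\circ f_h\circ\psi$ vanish on $\psi^{-1}(Z)$ near $x$. By (a) they vanish identically. The other components define $G$, and its derivative is invertible by (R1). □

Call tests $q_1,\dots,q_j$ *independent at $z=\psi(x)\in Z$* if the wedge product of the differentials of the functions $p_{q_i}\circ\psi$ is a nonzero germ at $x$. By Lemma 1(b), this does not depend on the chart. Let $d(z)\le k$ be the largest number of tests independent at $z$.

**Lemma 2** *The number $d(z)$ has the same value $d$ at every $z\in Z$.*

**Proof** Tests independent at $z$ are independent at all nearby points of $Z$, by the identity theorem. Also, $p_t\circ f_h=p_{ht}/p_h$, so Lemma 1(b) gives $d(f_h(z'))\le d(z')$. Given $z$ and $z'$, use (R2) to bring $f_h(z')$ close to $z$. Then $d(z)\le d(f_h(z'))\le d(z')$, and the roles of $z$ and $z'$ can be exchanged. □

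We will show that $d$ is the nonlinear dimension. For the upper bound we combine predictions with a finite memory, in the spirit of James, Wolfe, and Singh (2005).

**Lemma 3** *A regular system has a tame model whose state is a mode together with the predictions of at most $d$ core tests, chosen according to the mode. Its update and prediction functions are piecewise analytic.*

**Proof** The ring of real analytic germs along a compact semianalytic set is Noetherian (Frisch, 1967). Apply this on $S\times S$ to the ideal generated by the functions $p_t(z)-p_t(z')$. We obtain a finite set $Q'$ of tests such that $p_{Q'}(z)=(p_q(z))_{q\in Q'}$ determines every $p_t(z)$ on $S$.

Cover $Z$ by finitely many sets $\psi(\overline B_1\cap\mathbb R^k)$, using charts on which $p_{Q'}$ is holomorphic. Let $X$ be the intersection of their union with $S$, and let $R=p_{Q'}(X)$. Each $p_{Q'}\circ\psi$ has rank at most $d$, by Lemma 2 and the identity theorem. Thus $R$ has dimension at most $d$. Both $R$ and the functions given by $F_t(p_{Q'}(z))=p_t(z)$ are definable in the o-minimal structure $\mathbb R_{\rm an}$.

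Update $y\in R$ on the symbol $\sigma$ to $(F_{\sigma q}(y)/F_\sigma(y))_{q\in Q'}$. If this vector is outside $R$, leave $y$ unchanged. That never happens along an actual history.

By cell decomposition (van den Dries, 1998), $R$ splits into finitely many cells, each of which projects injectively onto at most $d$ coordinates. Take the cell as the mode and those coordinates as the core predictions. Functions definable in $\mathbb R_{\rm an}$ are piecewise analytic. □

## 5 How Reachable Predictions Spread Out

Lemma 3 leaves open the possibility that a smooth image of a smaller cube passes through all the reachable predictions. To exclude this, we construct a random limit of reachable predictions that is unlikely to be near the zeros of any given polynomial. Assume that $d\ge1$.

The estimate in Lemma 5 says that a certain measure is moderate, in the terminology of Dinh, Nguyên, and Sibony (2010). The use of Lelong numbers to control pullbacks comes from complex dynamics (e.g., Dinh & Sibony, 2008). Reducing oscillation by passing to smaller scales is analogous to arguments of Logunov and Malinnikova (2018).

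### 5.1 Returns

Choose a set $Q$ of $d$ tests independent at $z_*$, and a chart $\psi$ at $z_*$. By Lemma 1(b) and (R3), $f_w$ is represented by a local biholomorphism with a sink at 0. Shrink the chart so that $B_5$ lies in an invariant neighborhood on which the iterates of this map tend uniformly to 0. Shrink it also so that the components of $y=p_Q\circ\psi$ are holomorphic and bounded by 1.

A *return* is a holomorphic map $G:B_5\to B_1$ with everywhere invertible derivative that represents some history $h$, meaning that $f_h(\psi(x))=\psi(G(x))$ whenever $\psi(x)\in Z$. Compositions of returns are returns. By the Cauchy estimate, every return is $1/3$-Lipschitz on $B_2$.

A high power of $w$ gives a return $H$ with $H(0)=0$. More generally, let $v$ be any history with $f_v(z_*)=\psi(x_v)$ for some $x_v\in B_1$. By Lemma 1(b), for large $j$ the history $w^jv$ gives a return $G_v$ with $G_v(0)=x_v$. By (R2), the points $x_v$ are dense in $\psi^{-1}(Z)\cap B_1$. Lemma 1(a) therefore shows that **no proper complex analytic subset of $B_5$ contains all the $x_v$**.

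### 5.2 Reducing Oscillation

We use plurisubharmonic (psh) functions, always excluding the constant $-\infty$. The main example is $\log|F|$ with $F$ holomorphic. We need three standard facts; see Hörmander (1994) for the first two.

1. The function $s\mapsto\sup_{B(x,s)}u$ is convex in $\log s$.
2. A sequence of nonpositive psh functions on a ball either tends locally uniformly to $-\infty$ or has a subsequence converging in $L^1_{\rm loc}$ to a psh function.
3. Let $\bar u(x,s)$ be the mean of $u$ on $B(x,s)$. The Lelong number $\nu(u,x)=\lim_{s\to0}\bar u(x,s)/\log s$ exists. For each $c>0$, the set where it is at least $c$ is a proper analytic subset (Siu, 1974).

For $u$ psh and bounded above on $B_5$, put

$$M_s(u)=\sup_{B_s}u,\qquad \operatorname{osc}(u)=M_5(u)-M_2(u).$$

**Lemma 4** *There is a random return $G$, taking finitely many values, such that every such $u$ satisfies*

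$$\mathbb E\operatorname{osc}(u\circ G)\le\tfrac12\operatorname{osc}(u).$$

**Proof** Let $\mathcal U$ be the set of psh functions $u\le0$ on $B_5$ with $\bar u(0,1)\ge-2\cdot9^k$. It is convex, and it is compact by Fact 2.

It contains every $u$ with $M_5(u)=0$ and $\operatorname{osc}(u)=1$. Indeed, such a function has $u(x)>-2$ for some $x\in B_2$, and we can apply the submean inequality on $B(x,3)\supset B_1$. Functions with zero oscillation are constant. It therefore suffices to achieve $\mathbb E\operatorname{osc}(u\circ G)\le1/2$ on $\mathcal U$.

Choose $\theta\in(0,1)$ with $H(B_s)\supset B_{\theta s}$ for all $s\le1$. For each $v$ there is then a $c_v>0$ such that $G_vH^j(B_2)\supset B(x_v,c_v\theta^j)$ for all $j$. Note that $\theta$ does not depend on $v$.

For $u\in\mathcal U$, put $u_i=u\circ G_v\circ H^i$. Since $M_5(u_{i+1})\le M_2(u_i)$, the oscillations telescope:

$$\frac1j\sum_{i=1}^j\operatorname{osc}(u_i)\le-\frac{M_2(u_j)}j\le-\frac{\bar u(x_v,c_v\theta^j)}j=:\ell_{v,j}(u).\tag{2}$$

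Each $\ell_{v,j}$ is linear and continuous, and $\ell_{v,j}(u)\to\nu(u,x_v)\log(1/\theta)$ as $j\to\infty$. By Fact 3 and Section 5.1, $\inf_v\nu(u,x_v)=0$. Hence the open sets $\{\ell_{v,j}<1/2\}$ cover $\mathcal U$. Take a finite subcover, indexed by $I$.

The image of $\mathcal U$ under $(\ell_{v,j})_{(v,j)\in I}$ is convex and disjoint from $[1/2,\infty)^I$. A separating hyperplane has a nonnegative normal, so there is a probability vector $\pi$ with

$$\sum_{(v,j)\in I}\pi_{v,j}\,\ell_{v,j}(u)\le\tfrac12\qquad\text{for all }u\in\mathcal U.$$

Draw $(v,j)$ from $\pi$, draw $i$ uniformly from $\{1,\dots,j\}$, and set $G=G_v\circ H^i$. Equation 2 completes the proof. □

Let $G_1,G_2,\dots$ be independent copies of $G$. The nested sets $G_1\cdots G_j(B_2)$ have diameter at most $4\cdot3^{-j}$ and shrink to a random point $\xi\in B_1$.

**Lemma 5** *There is an $\alpha>0$ such that, whenever $\operatorname{osc}(u)\le1$,*

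$$\Pr\big[u(\xi)\le M_2(u)-s\big]\le Ce^{-\alpha s}\qquad\text{for all real }s.$$

**Proof** Because $G$ takes finitely many values, the inverse function theorem gives $\theta_1\in(0,1)$ such that $G(B(x,s))\supset B(G(x),\theta_1s)$ whenever $|x|\le1$ and $s\le1$. Thus $G_1\cdots G_j(B_2)$ contains a ball $B(x,\theta_1^j)$ with $x\in B_1$.

Put $u_j=u\circ G_1\circ\cdots\circ G_j$. We have $B_2\subset B(x,3)$ and $B(x,4)\subset B_5$, so Fact 1 gives

$$M_2(u)-M_2(u_j)\le\frac{\log(3/\theta_1^j)}{\log(4/3)}\operatorname{osc}(u)\le Aj\operatorname{osc}(u)\tag{3}$$

for $j\ge1$ and a constant $A$. Applied to $u_i$ for one step, the same inequality gives $M_2(u_i)-M_2(u_{i+1})\le A\operatorname{osc}(u_i)$.

Upper semicontinuity gives $u(\xi)\ge\lim_iM_2(u_i)$. Using Equation 3 for the first $j$ steps and the one-step bound afterwards, we obtain

$$M_2(u)-u(\xi)\le Aj+A\sum_{i\ge j}\operatorname{osc}(u_i).$$

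By Lemma 4, the sum has expectation at most $2^{1-j}$. By Markov's inequality, the left side exceeds $A(j+1)$ with probability at most $2^{1-j}$. □

Call a real polynomial *normalized* if its coefficient vector has Euclidean norm 1.

**Lemma 6** *The random vector $Y=y(\xi)$ lies in $[0,1]^d$ and has the following properties.*

*(a) For every $\varepsilon$, each value of $Y$ is within $\varepsilon$ of $p(Q|h)$ for some history with $|h|\le C\log(1/\varepsilon)$.*

*(b) There is a $\beta>0$ such that, for all $m\ge1$, all $\eta>0$, and all normalized $P$ of degree at most $m$,*

$$\Pr\big[|P(Y)|\le\eta\big]\le C\eta^{\beta/m}.$$

**Proof** Some fixed history leads from $z_0$ to a state $\psi(x_0)$ with $x_0\in B_1$. Follow it by the histories represented by $G_j,\dots,G_1$, in that order. The resulting history has length $O(j)$. Its prediction vector is $y(G_1\cdots G_j(x_0))$, which is within $C3^{-j}$ of $Y$. This proves (a) and shows that $Y\in[0,1]^d$.

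Since $y$ has generic rank $d$, the set $y(B_2)$ contains a polydisc. Apply the Cauchy estimates to $P$ on this polydisc and re-expand $P$ about the origin. This bounds its coefficient norm by $e^{O(m)}\sup_{B_2}|P\circ y|$. Hence, for a constant $C_1>0$,

$$e^{-C_1m}\le\sup_{B_2}|P\circ y|\le\sup_{B_5}|P\circ y|\le e^{C_1m}.$$

The function $u=(2C_1m)^{-1}\log|P\circ y|$ has $\operatorname{osc}(u)\le1$ and $M_2(u)\ge-1/2$. Lemma 5 now gives (b) with $\beta=\alpha/(2C_1)$. □

## 6 The Spectral Law

We first rule out smaller models. The next theorem also applies to approximate models: with fewer than $d$ variables, the number of modes or the size of the derivatives must grow as a power of $1/\varepsilon$. Its proof uses auxiliary polynomials in the manner of Bombieri and Pila (1989).

**Theorem 7** *For a regular system with $d\ge1$, there are an integer $r$ and constants $c,C>0$ with the following property. Let $F_1,\dots,F_J:(0,1)^{d-1}\to\mathbb R^d$ be $C^r$ maps whose partial derivatives of orders $1,\dots,r$ are bounded by $\Lambda\ge1$. Suppose that $p(Q|h)$ is within $\varepsilon$ of the union of their images whenever $|h|\le C\log(1/\varepsilon)$. Then*

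$$J\Lambda^{d-1}\ge\varepsilon^{-c}/C.$$

*Consequently, the system has no smooth or tame model of dimension less than $d$.*

**Proof** Choose an integer $s>d(d-1)/\beta$, and put $r=s^d$ and $m=ds^{d-1}$. Then

$$c=\frac\beta m-\frac{d-1}r>0.$$

Cut each domain into $\lceil\Lambda\rceil^{d-1}$ equal cubes and rescale them to unit size, so that the derivative bounds become 1. Cut these into cubes of side at most $\varepsilon^{1/r}$. There are now at most $CJ\Lambda^{d-1}\varepsilon^{-(d-1)/r}$ pieces. Discard those whose images are farther than 1 from $[0,1]^d$. The remaining maps are uniformly bounded.

Consider one piece, with map $F$. Requiring all derivatives of $P\circ F$ of order less than $r$ to vanish at its center imposes at most $r^{d-1}$ linear conditions on $P$. Polynomials of degree at most $s^{d-1}$ in each variable have $(s^{d-1}+1)^d>r^{d-1}$ coefficients. So there is a normalized solution $P$ of total degree at most $m$.

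By Taylor's theorem, $|P|\le C\varepsilon$ at all points within $2\varepsilon$ of the image of this piece. By Lemma 6(b), $Y$ lies there with probability at most $C\varepsilon^{\beta/m}$. By Lemma 6(a), $Y$ is always within $2\varepsilon$ of the image of some piece. Summing over the pieces gives $1\le CJ\Lambda^{d-1}\varepsilon^c$.

A smooth model of dimension less than $d$ would supply such maps with $J$ and $\Lambda$ independent of $\varepsilon$, after adding unused variables if necessary. This is impossible.

For a tame model of dimension less than $d$, the vectors $p(Q|h)$ lie in a bounded definable set of dimension less than $d$. For every $r$, such a set is covered by finitely many images of open cubes of that dimension under $C^r$ maps with bounded derivatives (Pila & Wilkie, 2006). The same contradiction follows. □

We now count the eigenvalues of $K_L$, which are the squared singular values of $\mathcal P_L$.

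**Lemma 8** *For a regular system, $N_L(\varepsilon)\le C^L(\log1/\varepsilon)^d$ for all $L\ge1$.*

**Proof** On complex balls of a fixed radius about points of $S$, the $f_\sigma$ are holomorphic and uniformly Lipschitz, and $|g_\sigma|\le1$. Hence the $p_t$ with $|t|\le L$ are holomorphic and bounded by 1 on balls of radius $C^{-L}$ about points of $S$.

Using finitely many fixed charts, we can therefore cover $Z$ by at most $C^L$ sets $\psi(B(x,s))$, where $\psi(x)\in Z$ and these functions $p_t\circ\psi$ are holomorphic and bounded by 1 on $B(x,5s)$.

For a unit vector $a=(a_\tau)$, set

$$\Phi_a=\sum_\tau a_\tau\kappa^{|\tau|/2}\prod_{t\in\tau}p_t,\qquad\text{so that}\qquad(\mathcal P_La)(h)=\kappa^{|h|/2}\Phi_a(f_h(z_0)).$$

On each $B(x,5s)$, the function $\Phi_a\circ\psi$ is holomorphic and bounded by $\sqrt{3/2}$.

Choose $x'\in B(x,s)$ where the map $(p_t\circ\psi)_{|t|\le L}$ has maximal rank. That rank is at most $d$. By the constant rank theorem, in suitable coordinates near $x'$ all these functions depend on the same $d$ or fewer variables, and so does $\Phi_a\circ\psi$. At most $m^d$ linear conditions on $a$ therefore make it vanish to order $m$ at $x'$. The Schwarz lemma on $B(x',4s)$ then bounds it by $\sqrt{3/2}\,2^{-m}$ on $B(x,s)$.

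Impose these conditions for every ball. On a subspace of codimension at most $C^Lm^d$, we obtain $\|\mathcal P_La\|^2\le2\cdot4^{-m}\|a\|^2$. Take the least $m$ with $2\cdot4^{-m}\le\varepsilon$ and apply the min–max principle. □

**Lemma 9** *For a regular system there is an $L_0$ such that $N_L(\varepsilon)\ge(\log1/\varepsilon)^d/C$ for all $L\ge L_0$.*

**Proof** Since $N_L(\varepsilon)\ge1$, we may assume that $d\ge1$ and that $\varepsilon$ is small. Let $L_0$ be the length of the longest test in $Q$.

Let $P$ be normalized, of degree at most $m$. By Lemma 6(b), some value of $Y$ satisfies $|P(Y)|\ge e^{-Cm}$. The Lipschitz constant of $P$ on $[0,1]^d$ is $e^{O(m)}$. Lemma 6(a) therefore gives a history of length $O(m)$ with $|P(p(Q|h))|\ge e^{-O(m)}$.

Each monomial of $P$ corresponds to a list of total length at most $mL_0$. Thus $P\circ p_Q=\Phi_a$ for a vector $a$, linear in $P$, with $\|a\|\le\kappa^{-mL_0/2}$. The row $h$ alone gives $\|\mathcal P_La\|\ge e^{-O(m)}\|a\|$, uniformly in $P$ and $L$.

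These vectors $a$ range, up to scaling, over a subspace of dimension $\binom{m+d}d\ge m^d/d!$. Taking $m$ to be a small multiple of $\log(1/\varepsilon)$ proves the lemma. □

Together these results give the nonlinear counterpart of the equivalence between rank and linear PSR size.

**Theorem 10** *Let a regular system have nonlinear dimension $d$. There are constants $L_0$ and $C$ such that, for all $L\ge L_0$ and $0<\varepsilon<1/3$,*

$$C^{-1}(\log1/\varepsilon)^d\le N_L(\varepsilon)\le C^L(\log1/\varepsilon)^d.$$

*The minimum dimension is attained by a piecewise analytic PSR with finitely many modes and at most $d$ core tests in each mode.*

**Proof** By Lemma 3 and Theorem 7, the integer in Lemma 2 is the nonlinear dimension. Lemmas 8 and 9 give the bounds. □

Can $d$ be found from data alone? Given $T$, put

$$\ell=\lceil\sqrt{\log T}\rceil,\qquad L=\lceil\sqrt{\log\ell}\rceil,\qquad\varepsilon=e^{-\sqrt\ell}.$$

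Observe $T$ independent runs of length $\ell+L$ under uniformly random actions. For $|h|\le\ell$ and $|t|\le L$, estimate $p(t|h)$ by its empirical frequency among runs that begin with $h$ and continue with the actions of $t$, using 0 if there are none. Insert these estimates in Equation 1, and let $\widehat N$ count the eigenvalues of the resulting finite matrix above $\varepsilon$. The procedure takes $T^{1+o(1)}$ arithmetic operations.

**Corollary 11** *For every regular system and all sufficiently large $T$, the integer nearest to $\log\widehat N/\log\sqrt\ell$ equals the nonlinear dimension with probability at least $1-T^{-2}$.*

**Proof** The $g_\sigma$ are bounded below, so each conditioning event has probability at least $e^{-O(\ell)}=T^{-o(1)}$. There are $T^{o(1)}$ estimates. By Chernoff bounds, all are accurate to $T^{-1/3}$ with the stated probability.

Padded with zeros, the estimated matrix then differs from $K_L$ by $O(T^{-1/3}+2^{-\ell})=o(\varepsilon)$ in Hilbert–Schmidt norm. Weyl's inequality gives $N_L(2\varepsilon)\le\widehat N\le N_L(\varepsilon/2)$. By Theorem 10, $\log\widehat N=d\log\sqrt\ell+O(L)$, and $L=o(\log\ell)$. □

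## 7 Nonlinear Dimension in Examples

### 7.1 Recurrent Networks

Consider the network on $S=[-1,1]^n$ given by

$$f_\sigma(z)=\tanh(Wz+b_\sigma),\qquad g_{ao}(z)=\frac{\exp(c_{ao}\cdot z)}{\sum_{o'}\exp(c_{ao'}\cdot z)}.$$

If $\|W\|\le\rho<1$, its attractor is covered by $|\Sigma|^j$ sets of diameter $O(\rho^j)$. Its box dimension is thus at most $\log|\Sigma|/\log(1/\rho)$, which can be arbitrarily small. Nevertheless, no smooth or tame model can save even one variable on a typical network.

**Theorem 12** *Fix $\sigma_0\in\Sigma$. For Lebesgue-almost every choice of weights for which $f_{\sigma_0}$ is a contraction of $S$, the network started at the fixed point of $f_{\sigma_0}$ is regular and has nonlinear dimension $n$.*

**Proof** Almost every $W$ is invertible, and regularity then follows from Section 3.2. Write $f=f_{\sigma_0}$, let $z_*$ be its fixed point, and put $\Delta=Df(z_*)=\operatorname{diag}(1-z_{*,i}^2)W$.

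For almost every matrix $\Delta$, the monomials $\lambda^\gamma$, $\gamma\in\mathbb N^n$, in its eigenvalues are distinct. Indeed, multiplying one proposed relation over all orderings of the eigenvalues gives a nonzero polynomial in the entries of $\Delta$. So the exceptional pairs $(W,z_*)$ form a null set. The exceptional pairs $(W,b_{\sigma_0})$ lie in its image under the smooth map $(W,z)\mapsto(W,\operatorname{artanh}z-Wz)$, which is also null.

Outside this set, $\Delta$ is diagonalizable and nonresonant, with eigenvalues in the punctured unit disc. Poincaré's linearization theorem gives holomorphic coordinates $\varphi_i$ at $z_*$ with $\varphi_i\circ f=\lambda_i\varphi_i$. This equation extends each $\varphi_i$ to a nonzero analytic function on the open cube.

Take $\sigma_1\ne\sigma_0$. The point $z_1=f_{\sigma_1}(z_*)\in Z$ depends diffeomorphically on $b_{\sigma_1}$. For almost every $b_{\sigma_1}$, therefore, all $\varphi_i(z_1)$ are nonzero.

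Suppose that a germ $\sum_\gamma a_\gamma\varphi^\gamma$ vanishes on $Z$. Replace $z_1$ by a late iterate under $f$ and put $A_\gamma=a_\gamma\varphi(z_1)^\gamma$. Then $\sum|A_\gamma|<\infty$, and $\sum_\gamma A_\gamma(\lambda^\gamma)^j=0$ for all $j\ge0$. The meromorphic function $\sum_\gamma A_\gamma/(1-\lambda^\gamma s)$ is therefore zero. Its possible poles are distinct, so every $a_\gamma$ is zero. Hence $k=n$.

Finally, let $g=g_{\sigma_0}$. The functions $g\circ f^j=p_{\sigma_0^{j+1}}/p_{\sigma_0^j}$, for $0\le j<n$, have gradients $\nabla g(z_*)\Delta^j$ at $z_*$. Their determinant is analytic in the output weights. It is nonzero when $c_{\sigma_0}$ is a cyclic row vector for $\Delta$ and the other output weights vanish. It is therefore nonzero almost everywhere, and $d=n$. □

### 7.2 The Role of the Assumptions

The following uncontrolled systems, with observations 0 and 1, each satisfy two of (R1)–(R3) and violate Theorem 10.

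Let $S=[0,1]$, $z_0=1$, $g_1(z)=(4+z)/8$, and $f_0(z)=z/2$. The choice $f_1(z)=1$ violates only (R1), and the choice $f_1(z)=z/2$ violates only (R2). Both systems have infinitely many distinct rows, so their nonlinear dimension is 1. The functions $\Phi_a$ are uniformly bounded on $|z|<4$. If we make $\Phi_a$ vanish at $1,1/2,\dots,2^{1-m}$ and to order $m$ at 0, the Schwarz lemma bounds it by $O(2^{-m^2})$ on $Z$. Hence $N_L(\varepsilon)=O(\sqrt{\log1/\varepsilon})$.

For (R3), let both updates be the same translation of the two-dimensional torus, with dense orbits, and let $g_1=(4+\cos\theta_1+\cos\theta_2)/8$. The pairs $(p(1|h),p(11|h))$ are dense in a planar set with nonempty interior, so the nonlinear dimension is at least 2. Histories of length at most $j$ reach only $j+1$ states, so $\mathcal P_L$ is within $O(2^{-j})$ of a matrix of rank at most $j+1$. Hence $N_L(\varepsilon)=O(\log1/\varepsilon)$.

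## 8 Conclusion and Future Work

For regular systems, the nonlinear dimension is the growth exponent of an eigenvalue count computed from the system-dynamics matrix. Predictions together with a finite memory attain this dimension, so hidden variables cannot make a smooth or tame model any smaller.

Two limitations remain. Our estimator is consistent, but it compares logarithms of logarithms, and we have no practical bound on the data it needs. Also, the law can fail when the dynamics include exact resets. Finding an invariant of $\mathcal D$ that gives the nonlinear dimension of such systems remains open.
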